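# A Short Proof of the Convergence Rate for Network Assisted Factor Model Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhao, Fan and Zhang fit an approximate factor model jointly with a logistic latent space network that shares its loadings. Their main theorem gives convergence rates for the estimated loadings and covariance matrix. We prove these rates by a short argument. The setting has a fixed number of pervasive factors normalized in sample, mixing data with exponential-type tails, a bounded parameter space containing the truth with a margin, a network signal that is not too weak, and a sufficiently large weight on the network likelihood. The argument also sharpens the theorem: the small factor that multiplies $\log(p)/T$ in the loading error can be replaced by its square.

**Key words and phrases:** Approximate factor model, convergence rate, latent space model, penalized quasi-likelihood.

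This note has five sections. Section 1 discusses earlier work and the idea of the proof. Section 2 states the model and the results. Section 3 proves five lemmas. Sections 4 and 5 prove the theorem and its corollaries, respectively.

## 1 Introduction

Bai and Li (2012) studied likelihood estimation of high-dimensional factor models, and Bai and Liao (2016) added a penalty for a sparse idiosyncratic covariance matrix. Zhao, Fan and Zhang (hereafter ZFZ) added the likelihood of an observed network. Their main result shows that the mean squared error of the loadings can then be of smaller order than $1/T$. It is their Theorem 3, stated in general form as Theorem S.1 of their supplement. We know of no other proof of it.

We keep the plan of ZFZ. The network locates a subspace of dimension $r+1$, its likelihood cannot distinguish loadings within that subspace, and the panel chooses among them. Four changes shorten the proof.

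1. One two-sided bound on the Gaussian likelihood (Lemma 2) replaces its decomposition into three terms and the lemmas about those terms imported from Bai and Liao (2016).
2. One projection identity (Lemma 3) replaces the Davis–Kahan argument.
3. We minimize over the subspace without constraints and check feasibility afterwards. This replaces the analysis of the estimator's score equations and of their solutions.
4. One entrywise Hölder inequality, (4.6), replaces the term-by-term expansion of the noise. It also gives the sharper rate.

No lemma of ZFZ is assumed. Beyond linear algebra, we use only a Bernstein inequality for mixing sequences, Hoeffding's inequality and the standard net bound for a matrix norm.

## 2 Model and Theoretical Results

For a matrix $M$, let $\|M\|$, $\|M\|_F$ and $\|M\|_1$ be the spectral, Frobenius and maximum column sum norms, and let $\sigma_k(M)$ be its $k$th largest singular value. Put $|M|_1=\sum_{i,j}|M_{ij}|$, $|M|_\infty=\max_{i,j}|M_{ij}|$ and $J_n=I_n-\mathbf 1_n\mathbf 1_n^\top/n$. Limits are taken as $p,T\to\infty$ with $r$ fixed. The letters $c,C$ denote positive constants that may change from line to line.

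We observe $Y_t=B_0f_t+e_t\in\mathbb R^p$ for $t\le T$, with $B_0\in\mathbb R^{p\times r}$ nonrandom. Let $Y,F,\mathcal E$ have columns $Y_t,f_t,e_t$, and put $S_y=YJ_TY^\top/T$. For symmetric $\Omega\in\mathbb R^{r\times r}$ and $\alpha\in\mathbb R^p$, define
$$\Theta(B,\Omega,\alpha)=J_pB\Omega B^\top J_p+\alpha\mathbf 1_p^\top+\mathbf 1_p\alpha^\top .$$
We also observe independent Bernoulli variables $A_{ij}$, $i<j$, whose log-odds are the entries of $\Theta_0=\Theta(B_0,\Omega_0,\alpha_0)$. Let
$$
\begin{aligned}
L_Y(B,\Sigma_e)&=\log\det(BB^\top+\Sigma_e)+\operatorname{tr}\{S_y(BB^\top+\Sigma_e)^{-1}\},\\
L_A(\Theta)&=\sum_{i<j}\{\log(1+e^{\Theta_{ij}})-A_{ij}\Theta_{ij}\},\qquad
P_T(\Sigma_e)=\rho\sum_{i\ne j}|\Sigma_{e,ij}|,
\end{aligned}
$$
where $\rho=\rho_{p,T}>0$. The estimator $(\widehat B,\widehat\Sigma_e,\widehat\Omega,\widehat\alpha)$ is any minimizer of $L_Y+P_T+\lambda T^{-1}L_A$ over the set $\Xi_\delta$ defined by
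$$\operatorname{spec}(B^\top B/p)\subset[\delta_1^{-1},\delta_1],\qquad \operatorname{spec}(B^\top J_pB/p)\subset[\delta_2^{-1},\delta_2],\tag{2.1}$$
$$|\Theta(B,\Omega,\alpha)|_\infty\le\delta_3,\tag{2.2}$$
$$\Sigma_e\succ0,\qquad \|\Sigma_e\|_1\le\delta_4,\qquad \|\Sigma_e^{-1}\|_1\le\delta_4 .\tag{2.3}$$
By symmetry, (2.3) bounds the two spectral norms as well.

**Assumption 1.**

(i) $F\mathbf 1_T=0$ and $FF^\top/T=I_r$.

(ii) $Ee_t=0$, $Ee_tf_t^\top=0$ and $Ee_te_t^\top=\Sigma_{e0}$.

(iii) For some positive constants $a_k,r_k$, $k=1,2,3$, and all $s>0$, $\Pr(|e_{it}|>s)\le\exp\{1-(s/a_1)^{r_1}\}$ and $\Pr(|f_{jt}|>s)\le\exp\{1-(s/a_2)^{r_2}\}$. The strong mixing coefficient of $\{(f_t,e_t)\}$ at lag $n$ is at most $\exp(-a_3n^{r_3})$. Moreover, $(\log p)^{2/\gamma-1}\ll T$ for some $\gamma\in(0,1)$ with $\gamma^{-1}\ge r_1^{-1}+\max(r_1^{-1},r_2^{-1})+r_3^{-1}$.

**Assumption 2.** $|B_0|_\infty\le C$ and $(B_0,\Sigma_{e0},\Omega_0,\alpha_0)\in\Xi_\delta$. At $B_0$, the spectra in (2.1) stay a fixed positive distance from the endpoints of their intervals.

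**Assumption 3.** $\sigma_r(\Omega_0)\ge cv_p$, where $0<v_p\le C$ and $pv_p^2\to\infty$.

**Remark 1.** We worked from the supplement of ZFZ and did not have the numbered assumptions of their main text. Assumptions 1–3 record the conditions as the supplement uses them, in its Lemmas 1, 4 and 5 and Sections S.3–S.5. The exponent $\gamma$ plays the role of their $r_m$, and Assumption 1(iii) is used only for Lemma 1(i) below and to ensure $\log p\ll T$. The margin in Assumption 2 is the usual convention that the $\delta$'s are large; their first-order condition (S4.7) likewise needs an interior solution. We do not need stationarity, independence of $A$ and $Y$, or their restrictions on $\rho$ and on sparsity.

Fix any partition of the index pairs $(i,j)$ into $J_L$ and $J_U$, with the diagonal in $J_U$. Let $K_T=\sum_{J_L}|\Sigma_{e0,ij}|$, and let $D_p$ be the number of off-diagonal pairs in $J_U$. Define $\tau=\sqrt{\log(p)/T}$, $d_{p,T}=\max\{T\log(p)/p,\sqrt{T\log p}\}$, and
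$$\zeta^2=\tau+\frac{v_p^{-2}+\rho K_T+\rho^2D_p}{p},\qquad
\vartheta=\min\Big\{1,\ \frac{p\tau+v_p^{-2}}{p\rho}+\frac{K_T}{p}+\Big(1+\frac{D_p}{p}\Big)^{1/2}\zeta\Big\}.$$
Put $\Sigma_{Y0}=B_0B_0^\top+\Sigma_{e0}$ and $\widehat\Sigma_Y=\widehat B\widehat B^\top+\widehat\Sigma_e$. Errors are measured by
$$\operatorname{dist}(B,B')=\min_{O^\top O=I_r}\|BO-B'\|_F,\qquad \|M\|_{\Sigma_{Y0}}=p^{-1/2}\|\Sigma_{Y0}^{-1/2}M\Sigma_{Y0}^{-1/2}\|_F .$$

**Theorem 1.** *Under Assumptions 1–3, if $\lambda\ge c\,d_{p,T}$, then*
$$p^{-1}\operatorname{dist}^2(\widehat B,B_0)=O_p\{\vartheta^2\log(p)/T+1/(pv_p^2)\},\tag{2.4}$$
$$\|\widehat\Sigma_Y-\Sigma_{Y0}\|_{\Sigma_{Y0}}=O_p\{\sqrt p\,\vartheta^2\log(p)/T+v_p^{-2}/\sqrt p+\zeta\}.\tag{2.5}$$

The rates of ZFZ are expressed, for a fixed $\varepsilon>0$, through $\xi=\log p+p\tau+v_p^{-2(1+\varepsilon)}$ and
$$\Delta_{\Sigma_e}^2=\frac{\xi+\rho K_T+\rho^2D_p}{p},\qquad \theta_{p,T}=\frac{\xi}{p\rho}+\frac{K_T}{p}+\Big(1+\frac{D_p}{p}\Big)^{1/2}\Delta_{\Sigma_e}.$$

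**Corollary 1 (Theorem S.1 of ZFZ).** *Under Assumptions 1–3, if $\lambda\gg d_{p,T}$, then*
$$p^{-1}\operatorname{dist}^2(\widehat B,B_0)=O_p\{\theta_{p,T}\log(p)/T+1/(pv_p^2)\},$$
$$\|\widehat\Sigma_Y-\Sigma_{Y0}\|_{\Sigma_{Y0}}=O_p\{\sqrt p\,\theta_{p,T}\log(p)/T+v_p^{-2}/\sqrt p+\Delta_{\Sigma_e}\}.$$
*Both bounds also hold with $\theta_{p,T}^2$ in place of $\theta_{p,T}$.*

Their Theorem 3 is the special case $\log p\ll T\ll p^{4/5}$, $\max(K_T,v_p^{-1})=O(1)$, $D_p\asymp p$. Since $\theta_{p,T}\ge\tau^{1/2}$, their loading bound is at best $(\log(p)/T)^{5/4}$. The next result raises this exponent.

**Corollary 2.** *Under the conditions of Theorem 1,*
$$p^{-1}\operatorname{dist}^2(\widehat B,B_0)=O_p\{(\log(p)/T)^{3/2}+1/(pv_p^2)\}$$
*in each of the following cases:*

(a) *$\max(K_T,v_p^{-1})=O(1)$, $D_p=O(p)$ and $\rho\asymp\tau^{1/2}$;*

(b) *$\Sigma_{e0}$ is diagonal and the minimization is restricted to diagonal $\Sigma_e$.*

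Case (b) contains the rate that ZFZ derive separately for their Theorem 4.

## 3 Useful Notations and Lemmas

Let $R=S_y-\Sigma_{Y0}$. Let $W$ be the symmetric matrix with zero diagonal and $W_{ij}=A_{ij}-EA_{ij}$ for $i<j$. For symmetric $M$ we use the elementary bounds
$$|MN|_1\le\|M\|_1|N|_1,\qquad |MN|_\infty\le\|M\|_1|N|_\infty,\qquad \|N^\top MN'\|\le|N|_1|M|_\infty|N'|_1 .$$

Assumptions 1–3 are in force throughout. Lemma 1 is standard and contains all the probability we need; the other four lemmas are deterministic. The convexity step in Lemma 3 follows Ma, Ma and Yuan (2020) and ZFZ. Lemma 4 is a form of the classical solution of probabilistic principal component analysis (Tipping and Bishop, 1999). Lemma 5 is, up to its constant, a Procrustes inequality of Tu et al. (2016). We prove all five.

**Lemma 1.**

(i) $|R|_\infty=O_p(\tau)$.

(ii) *If $G_0\in\mathbb R^{p\times(r+1)}$ is nonrandom and $\|G_0\|\le C\sqrt p$, then $\|G_0^\top RG_0\|=O_p(p^{3/2})$.*

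(iii) $\|W\|=O_p(\sqrt p)$.

**Proof:** By Assumption 1(i),
$$R=T^{-1}(B_0F\mathcal E^\top+\mathcal EF^\top B_0^\top)+T^{-1}\mathcal EJ_T\mathcal E^\top-\Sigma_{e0}.\tag{3.1}$$

(i) We use Theorem 1 and Remarks 1 and 3 of Merlevède, Peligrad and Rio (2011), in the following form. Suppose that centered variables $x_t$ have strong mixing coefficients at most $\exp(-an^{\gamma_1})$ and tails at most $\exp\{1-(s/b)^{\gamma_2}\}$, where $\gamma^{-1}=\gamma_1^{-1}+\gamma_2^{-1}>1$. Then, for $T\ge4$ and $s\ge2b$,
$$\Pr\Big(\Big|\sum_{t\le T}x_t\Big|\ge s\Big)\le T\exp(-s^\gamma/C)+2\exp\{-s^2/(CT)\},$$
with $C$ depending only on $a,b,\gamma_1,\gamma_2$.

Reciprocal tail exponents add under multiplication. The inequality therefore applies, with common constants, to the $O(p^2)$ sequences $e_{it}$, $e_{it}f_{jt}$ and $e_{it}e_{jt}-\Sigma_{e0,ij}$. Take $s$ to be a large multiple of $\sqrt{T\log p}$, so that $s^\gamma\gg\log(pT)$. A union bound shows that all their time averages are $O_p(\tau)$ uniformly. Now use (3.1), $|B_0|_\infty\le C$ and $\tau\to0$.

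(ii) The matrix $N=T^{-1/2}G_0^\top\mathcal E$ has $E\|N\|_F^2=\operatorname{tr}(G_0^\top\Sigma_{e0}G_0)\le Cp$. Since $\|F\|=\sqrt T$, (3.1) gives
$$\|G_0^\top RG_0\|\le2\|G_0^\top B_0\|\|N\|+\|N\|^2+Cp=O_p(p^{3/2}).$$

(iii) The unit sphere has a $1/4$-net of at most $9^p$ points, and $\|W\|\le2\max_x|x^\top Wx|$ over this net (Vershynin, 2018, Chapter 4). Hoeffding's inequality gives $\Pr(|x^\top Wx|>s)\le2e^{-s^2}$ for each unit vector $x$. Take $s=2\sqrt p$ and a union bound. ∎

**Lemma 2.** *Put $\ell(\Psi)=\log\det\Psi+\operatorname{tr}(\Psi^{-1}\Sigma_{e0})$. If $B$ satisfies (2.1) and $\Psi$ satisfies (2.3), then*
$$-C(1+p|R|_\infty)\le L_Y(B,\Psi)-\ell(\Psi)-r\log p\le C(1+p|R|_\infty+\|B-B_0\|_F^2),$$
*and $\ell(\Psi)-\ell(\Sigma_{e0})\ge c\|\Psi-\Sigma_{e0}\|_F^2$.*

**Proof:** Let $\Sigma=BB^\top+\Psi$ and $H=\Psi^{-1}-\Sigma^{-1}$. Substituting $S_y=B_0B_0^\top+\Sigma_{e0}+R$ gives
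$$L_Y(B,\Psi)-\ell(\Psi)=\log\det(I_r+B^\top\Psi^{-1}B)-\operatorname{tr}(H\Sigma_{e0})+\operatorname{tr}(\Sigma^{-1}R)+\|\Sigma^{-1/2}B_0\|_F^2 .$$
The first term is $r\log p+O(1)$ by (2.1) and (2.3). The matrix $H$ has rank at most $r$ and $0\preceq H\preceq\delta_4I_p$, so the second term is $O(1)$. Also $|\Sigma^{-1}|_1\le|\Psi^{-1}|_1+p\|H\|_F\le Cp$, so the third term is at most $Cp|R|_\infty$ in absolute value. The last term is nonnegative. It is at most $C(1+\|B-B_0\|_F^2)$ because $\|\Sigma^{-1/2}B\|\le1$. This proves the first claim.

The eigenvalues $k_i$ of $\Sigma_{e0}^{1/2}\Psi^{-1}\Sigma_{e0}^{1/2}$ lie in $[\delta_4^{-2},\delta_4^2]$. Hence
$$\ell(\Psi)-\ell(\Sigma_{e0})=\sum_i(k_i-1-\log k_i)\ge c\sum_i(k_i-1)^2=c\|\Sigma_{e0}^{1/2}\Psi^{-1}(\Psi-\Sigma_{e0})\Sigma_{e0}^{-1/2}\|_F^2,$$
and (2.3) gives the second claim. ∎

**Lemma 3.** *Let $\Theta=\Theta(B,\Omega,\alpha)$ satisfy (2.2), and let $\Pi$ be the orthogonal projection onto the column space of $(B,\mathbf 1_p)$. Then*
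$$L_A(\Theta)-L_A(\Theta_0)\ge c\,pv_p^2\|B_0-\Pi B_0\|_F^2-C(p+\|W\|^2).$$

**Proof:** The matrix $H=\Theta-\Theta_0$ has rank at most $2r+2$ and bounded entries. Strong convexity of $\log(1+e^x)$ on $[-\delta_3,\delta_3]$ gives
$$L_A(\Theta)-L_A(\Theta_0)\ge c\sum_{i<j}H_{ij}^2-\tfrac12\operatorname{tr}(WH).$$
The diagonal contributes at most $Cp$ to $\|H\|_F^2$, and $|\operatorname{tr}(WH)|\le\sqrt{2r+2}\,\|W\|\|H\|_F$. So the right side is at least $c\|H\|_F^2-C(p+\|W\|^2)$.

Since $I_p-\Pi$ annihilates $B$ and $\mathbf 1_p$, and $J_p\mathbf 1_p=0$,
$$(I_p-\Pi)HJ_p=-(B_0-\Pi B_0)\,\Omega_0B_0^\top J_p .$$
Thus $\|H\|_F\ge\sigma_r(\Omega_0)\sigma_r(J_pB_0)\|B_0-\Pi B_0\|_F\ge cv_p\sqrt p\,\|B_0-\Pi B_0\|_F$. ∎

**Lemma 4.** *Let $M\succeq0$ have order $r+1$. The function*
$$g(Z)=\log\det(I+ZZ^\top)+\operatorname{tr}\{M(I+ZZ^\top)^{-1}\},\qquad Z\in\mathbb R^{(r+1)\times r},$$
*attains its minimum. For every minimizer $Z$ and every $Z_0\in\mathbb R^{(r+1)\times r}$,*
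$$\|ZZ^\top-Z_0Z_0^\top\|\le1+2\|M-Z_0Z_0^\top\|.$$

**Proof:** A minimizer $Z$ exists because $g$ is continuous and coercive. Put $N=(I+ZZ^\top)^{-1}$. For skew-symmetric $\Lambda$, the derivative of $g(e^{t\Lambda}Z)$ at $t=0$ is $\operatorname{tr}\{\Lambda(NM-MN)\}$, which must vanish. Hence $M$ and $N$ commute.

In a common eigenbasis, write $M=\operatorname{diag}(m_i)$ and $I+ZZ^\top=\operatorname{diag}(s_i)$, so that $g=\sum_i(\log s_i+m_i/s_i)$. The only restrictions are that all $s_i\ge1$ and that $s_j=1$ for some $j$. Minimality gives $s_i=\max(1,m_i)$ for $i\ne j$.

It also gives $m_j\le\max(1,\min_im_i)$. Otherwise $m_j>1$ and $m_j>m_i$ for some $i$. We could then lower $g$ by exchanging $s_i$ and $s_j$ if $s_i>1$, or by raising $s_j$ to $m_j$ if $s_i=1$.

It follows that $\|M-ZZ^\top\|\le\max(1,\min_im_i)$. Finally, $\min_im_i\le\|M-Z_0Z_0^\top\|$ because $Z_0Z_0^\top$ is singular. ∎

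**Lemma 5.** *For $B_1,B_2\in\mathbb R^{p\times r}$, we have $\sigma_r(B_2)\operatorname{dist}(B_1,B_2)\le\sqrt2\,\|B_1B_1^\top-B_2B_2^\top\|_F$.*

**Proof:** Multiply $B_1$ on the right by an orthogonal matrix so that $B_1^\top B_2$ is symmetric and positive semidefinite. Put $B_\pm=B_1\pm B_2$. Then $B_+^\top B_-$ is symmetric and $B_+^\top B_+\succeq B_2^\top B_2$. Since $2(B_1B_1^\top-B_2B_2^\top)=B_-B_+^\top+B_+B_-^\top$,
$$2\|B_1B_1^\top-B_2B_2^\top\|_F^2=\operatorname{tr}(B_-^\top B_-B_+^\top B_+)+\|B_+^\top B_-\|_F^2\ge\sigma_r^2(B_2)\|B_-\|_F^2 .\qquad∎$$

## 4 Proof of Theorem 1

There are four steps. Step I locates the subspace and removes the network from the problem. Step II bounds the error of $\widehat\Sigma_e$. Step III proves (2.4), and Step IV proves (2.5).

Write $\Psi=\widehat\Sigma_e$, $\Delta=\Psi-\Sigma_{e0}$ and $\widehat\Theta=\Theta(\widehat B,\widehat\Omega,\widehat\alpha)$. Let $\mathcal V$ be the column space of $(\widehat B,\mathbf 1_p)$, which has dimension $r+1$ by (2.1). Let $\Pi$ be the orthogonal projection onto $\mathcal V$, and put $\eta=\|B_0-\Pi B_0\|_F$.

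**Step I:** Compare the estimator with the feasible point $(B_0,\Psi,\Omega_0,\alpha_0)$. The penalties cancel, so Lemmas 2 and 1(i) give
$$L_A(\widehat\Theta)-L_A(\Theta_0)\le\frac T\lambda\{L_Y(B_0,\Psi)-L_Y(\widehat B,\Psi)\}\le\frac{CT}\lambda(1+p|R|_\infty)=O_p(p).$$
Lemmas 3 and 1(iii) then yield
$$\eta=O_p(v_p^{-1})=o_p(\sqrt p).\tag{4.1}$$
From now on we work on the event $\eta\le c_1\sqrt p$, for a sufficiently small constant $c_1$. Its probability tends to one.

By Assumption 2 and Weyl's inequality, there is $c_0>0$ such that $\operatorname{dist}(B,B_0)\le c_0\sqrt p$ implies (2.1). Call $B$ *admissible* if it satisfies this distance bound and its columns lie in $\mathcal V$. For such $B$, both $J_pB$ and $J_p\widehat B$ span the $r$-dimensional space $J_p\mathcal V$. Hence $J_p\widehat B=J_pB\Gamma$ for some $\Gamma$, and $\Theta(B,\Gamma\widehat\Omega\Gamma^\top,\widehat\alpha)=\widehat\Theta$. Thus $B$ extends to a feasible point with the same network likelihood as the estimator. For every admissible $B$ and every $\Sigma_e$ satisfying (2.3), we obtain
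$$L_Y(\widehat B,\Psi)+P_T(\Psi)\le L_Y(B,\Sigma_e)+P_T(\Sigma_e).\tag{4.2}$$

**Step II:** The matrix $\Pi B_0$ is admissible. Apply (4.2) to $(\Pi B_0,\Sigma_{e0})$ and use Lemma 2:
$$c\|\Delta\|_F^2+P_T(\Psi)-P_T(\Sigma_{e0})\le C(1+p|R|_\infty+\eta^2)=O_p(p\tau+v_p^{-2}).$$
We split the penalty in the usual way, as in Bai and Liao (2016). The triangle and Cauchy–Schwarz inequalities give
$$P_T(\Psi)-P_T(\Sigma_{e0})\ge\rho\sum_{J_L}|\Delta_{ij}|-2\rho K_T-\rho\sqrt{D_p}\,\|\Delta\|_F .$$
Since $\rho\sqrt{D_p}\|\Delta\|_F\le c\|\Delta\|_F^2/2+\rho^2D_p/(2c)$, it follows that
$$\|\Delta\|_F^2+\rho\sum_{J_L}|\Delta_{ij}|=O_p(p\zeta^2).\tag{4.3}$$

Now $|\Delta|_1\le\sum_{J_L}|\Delta_{ij}|+\sqrt{p+D_p}\,\|\Delta\|_F$. The term $\rho D_p$ in $p\zeta^2/\rho$ is at most $\sqrt{p(p+D_p)}\,\zeta$. Also $|\Delta|_1\le2\delta_4p$ by (2.3). Together with (4.3), these bounds give
$$|\Delta|_1=O_p(p\vartheta).\tag{4.4}$$

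**Step III:** We minimize $L_Y(\cdot,\Psi)$ over all $p\times r$ matrices with columns in $\mathcal V$, ignoring (2.1).

Put $X_0=(J_pB_0,\mathbf 1_p)$ and $X=\Pi X_0$. The matrix $X_0$ has bounded entries and singular values of order $\sqrt p$, and $\|X-X_0\|_F=\eta$. So $X$ is a basis of $\mathcal V$, also with singular values of order $\sqrt p$. Define
$$U=X(X^\top\Psi^{-1}X)^{-1/2},\qquad M=U^\top\Psi^{-1}S_y\Psi^{-1}U,\qquad Z_0=U^\top\Psi^{-1}B_0 .$$
Then $\Psi^{-1/2}U$ has orthonormal columns and $\|U\|\le C$. The matrices with columns in $\mathcal V$ are exactly the products $UZ$, and
$$L_Y(UZ,\Psi)=\log\det\Psi+\operatorname{tr}(S_y\Psi^{-1})-\operatorname{tr}M+g(Z),$$
with $g$ as in Lemma 4. Let $B^*=UZ$ be any minimizer.

The map $UU^\top\Psi^{-1}$ has bounded norm and is the identity on $\mathcal V$. Therefore
$$\|UZ_0-B_0\|_F=\|(UU^\top\Psi^{-1}-I_p)(B_0-\Pi B_0)\|_F\le C\eta,$$
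and in particular $\sigma_r(UZ_0)\ge c\sqrt p$. Put $G=\Psi^{-1}X$. From $S_y=B_0B_0^\top+\Sigma_{e0}+R$ we get $\|M-Z_0Z_0^\top\|\le C+Cp^{-1}\|G^\top RG\|$. Lemma 5, applied to $UZ$ and $UZ_0$, and Lemma 4 now give
$$\operatorname{dist}(B^*,B_0)\le C\big(\eta+p^{-1/2}+p^{-3/2}\|G^\top RG\|\big).\tag{4.5}$$

It remains to bound $G^\top RG$. The matrix $G_0=\Sigma_{e0}^{-1}X_0$ is nonrandom and has bounded entries, and
$$G-G_0=\Psi^{-1}(X-X_0-\Delta G_0).$$
Hence $|G-G_0|_1\le C(\sqrt p\,\eta+|\Delta|_1)$, and in particular $|G|_1+|G_0|_1\le Cp$. Writing $G^\top RG-G_0^\top RG_0=(G-G_0)^\top RG+G_0^\top R(G-G_0)$, we find
$$\|G^\top RG\|\le\|G_0^\top RG_0\|+Cp\,|R|_\infty(\sqrt p\,\eta+|\Delta|_1).\tag{4.6}$$
Insert (4.6) into (4.5), and use Lemma 1(i), Lemma 1(ii), (4.1) and (4.4). Uniformly over the minimizers $B^*$,
$$\operatorname{dist}(B^*,B_0)=O_p(\omega),\qquad \omega=v_p^{-1}+\sqrt p\,\vartheta\tau .$$

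Since $\vartheta\le1$, $\tau\to0$ and $pv_p^2\to\infty$, we have $\omega=o(\sqrt p)$. So $B^*$ is admissible with probability tending to one. Then (4.2) with $\Sigma_e=\Psi$ gives $L_Y(\widehat B,\Psi)\le L_Y(B^*,\Psi)$, which shows that $\widehat B$ is itself one of the minimizers. Therefore $\operatorname{dist}(\widehat B,B_0)=O_p(\omega)$, and (2.4) follows.

**Step IV:** Let $N=\widehat BO-B_0$, where $O$ attains the distance. Then
$$\widehat\Sigma_Y-\Sigma_{Y0}=NN^\top+NB_0^\top+B_0N^\top+\Delta .$$
We have $\|\Sigma_{Y0}^{-1}\|\le\delta_4$ and $\|\Sigma_{Y0}^{-1/2}B_0\|\le1$, and $\omega$ is bounded away from zero. By (4.3),
$$\|\widehat\Sigma_Y-\Sigma_{Y0}\|_{\Sigma_{Y0}}\le Cp^{-1/2}(\|N\|_F^2+\|N\|_F+\|\Delta\|_F)=O_p(p^{-1/2}\omega^2+\zeta).$$
This is (2.5). ∎

## 5 Proof of Corollaries 1 and 2

Since $v_p\le C$, we have $p\tau+v_p^{-2}\le C\xi$. Hence $\zeta\le C\Delta_{\Sigma_e}$ and $\vartheta\le C\min(1,\theta_{p,T})$. It follows that $\vartheta^2\le C\min(\theta_{p,T},\theta_{p,T}^2)$, and Theorem 1 gives Corollary 1.

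In case (a) of Corollary 2, $\zeta^2\le C(\tau+1/p)$ and $\vartheta^2\le C\{\tau+1/p+1/(p^2\tau)\}$. Thus $\vartheta^2\tau^2\le C(\tau^3+1/p)$, and (2.4) gives the claim.

In case (b), Section 4 applies unchanged, because the only covariance matrices used in comparisons are $\widehat\Sigma_e$ and $\Sigma_{e0}$. The penalty vanishes on diagonal matrices, so we may set $\rho=1$. Taking $J_U$ to be the diagonal gives $K_T=D_p=0$ and $\vartheta^2\le C\{\tau+1/(pv_p^2)\}$. Again (2.4) gives the claim. ∎
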